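# A short proof that Fisher equilibrium in a single-source tree is computable in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Garg, Jain, Talwar and Vazirani. The root of a tree is a source of flow, the $m$ edges sell their capacities, and $k\le m$ sinks spend fixed budgets on flow from the root. Capacities and budgets are positive rationals. The theorem says that this Fisher market has a rational equilibrium, computable in strongly polynomial time with $O(m^3)$ operations. We run the classical progressive filling procedure and label each vertex with the reciprocal of the time at which it is cut off from the source. The price of an edge is the difference between the labels of its ends. Each equilibrium condition then follows in a few lines, without price adjustments, minimum cuts, submodularity or duality theory. The resulting bound is $O(km)$ operations.

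*Keywords:* Fisher equilibrium; Leontief utilities; Tree networks; Progressive filling; Strongly polynomial algorithm

## 1. Motivation

In the approach to rate control of Kelly [9] and Kelly, Maulloo and Tan [10], the links of a network carry prices, and each user sends as much as his budget allows. The prices should leave no link overloaded and should charge only for full links. Such prices form a Fisher equilibrium. A user needs every link of his route, so the goods are complements, and algorithms designed for substitutes do not directly apply.

Garg, Jain, Talwar and Vazirani [5] showed that an equilibrium can still be found exactly, with $O(m^3)$ operations, when the network is a tree with one source. Their algorithm starts from overloaded edges and repairs them one at a time. Each repair raises one price and may lower others, over several phases, while seven invariants are maintained.

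The purpose of this paper is to show that no price ever needs adjusting. Let each sink increase its flow at a speed equal to its budget until an edge of its path is full. A sink that stops at time $\tau$ must be charged $1/\tau$ per unit of flow. Now give this label to *every* vertex that is cut off at time $\tau$, whether or not it is a sink. Along a path from the root the labels can only rise, and they can rise only across a full edge. Their increments are therefore equilibrium prices.

## 2. Outline

Section 3 recalls Fisher's model, and Section 4 compares our argument with earlier ones. Section 5 fixes the problem, and Section 6 relates it to a convex program. Section 7 gives the algorithm and states the theorems, which are proved in Section 8. Section 9 concludes. The proofs use no result from the literature.

## 3. Market equilibrium

### 3.1. Fisher equilibrium

A Fisher market has divisible goods in fixed supply and buyers with budgets and utility functions. An *equilibrium* consists of nonnegative prices and a best affordable bundle for each buyer, such that no good is oversold and every good of positive price is sold out.

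### 3.2. Gross substitutability

Goods are *gross substitutes* if raising the price of one never lowers the demand for another. Our buyers have Leontief utilities: each values a bundle by the least amount it contains of any good he needs. Raising the price of one such good lowers his demand for all of them, so the property fails.

## 4. Literature related to computation of market equilibria

The closest earlier work falls into three groups.

The first group adjusts prices. Besides [5], it includes the strongly polynomial ascending price auctions of Jain and Vazirani [8]; see [13] for a textbook account. One of these auctions handles a single source in an arbitrary directed graph, and so covers trees. It raises prices on a nested family of cuts, found by maximum flow computations, and its analysis rests on the structure of minimum cuts. The price of a cut there is a difference of consecutive path prices. This is the nearest precedent for our price formula, and writing edge prices as differences of vertex potentials is standard in network flow theory.

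The second group computes fair flows. Progressive filling is the textbook method for max-min fairness [1], and Megiddo [11] studied fair flows to several sinks. Max-min fairness and proportional fairness are known to agree on trees; see, for example, [2]. Neither the filling procedure nor the fact that it produces the right flows is new here.

The third group works with polymatroids. Fujishige [4] identified the lexicographically optimal base with the minimizer of a weighted quadratic function. The same base is optimal for many other objectives; see Schoot Uiterkamp, Gerards and Hurink [12]. Together with the $O(m\log m)$ algorithm of Hochbaum and Hong [7] for quadratic problems with tree constraints, this gives a faster, though more elaborate, way to find the flows. Hathcock et al. [6] compute "water levels" by repeatedly contracting a densest set, and relate them to the submodular markets of [8]. To obtain the theorem of [5] from this theory, one shows that the feasible flows form a polymatroid, invokes its optimality theory, and finds the required sets efficiently. One must then convert multipliers on sets of sinks into prices on edges.

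Our contribution is a direct verification that replaces these steps. Once the internal vertices are labelled, the equilibrium conditions can be checked on one edge or one path at a time. We need neither a structure theorem for cuts or tight sets nor any fairness property of the flow. To our knowledge, this is the simplest complete proof of the theorem.

## 5. Problem statement

Let $T=(V,E)$ be a tree with $m$ edges, directed away from its root $s$, which is the source. Edge $e$ has capacity $c_e>0$. The sinks $t_1,\dots,t_k$ are distinct vertices other than $s$, not necessarily leaves, and $t_i$ has budget $m_i>0$. All data are rational.

A vertex is *below* an edge $e$ if its path from $s$ uses $e$. An edge $g$ is *above* $e$, and $e$ is *below* $g$, if both ends of $e$ are below $g$. Let $P_i$ be the set of edges on the path from $s$ to $t_i$. Given flows $f_i$ to the sinks and prices $p_e$ on the edges, put
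$$f_e=\sum_{i:\,e\in P_i}f_i,\qquad \mathrm{price}(t_i)=\sum_{e\in P_i}p_e .$$
Edge $e$ is *saturated* if $f_e=c_e$.

Sink $t_i$ wants as much flow as it can afford, and a unit of flow costs it $\mathrm{price}(t_i)$. Thus, as in [5], the pair $(p,f)$ is an *equilibrium* if the following hold for all edges and sinks.

- **C1.** $f_e\le c_e$.
- **C2.** $p_e\ge 0$.
- **C3.** If $p_e>0$, then $e$ is saturated.
- **C4.** $\mathrm{price}(t_i)>0$ and $f_i=m_i/\mathrm{price}(t_i)$.

The other conditions listed in [5], that flows are nonnegative and unsaturated edges are free, follow from these. Assuming positive capacities loses nothing: a zero capacity on some $P_i$ makes C1 and C4 incompatible, and an edge on no $P_i$ can be deleted.

Multiplying all capacities and budgets by one positive factor scales the equilibrium flows and leaves the prices unchanged. Taking the product of the denominators as this factor costs $O(m)$ operations and keeps the input length polynomial. We therefore assume that the data are integers.

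## 6. Convex program and equilibrium

The Eisenberg–Gale type program [3] of this market is
$$\text{maximize }\ \sum_{i=1}^k m_i\log f_i\quad\text{subject to}\quad f_e\le c_e\ \ (e\in E),\qquad f_i\ge0\ \ (1\le i\le k).\tag{1}$$
We do not use it to find an equilibrium. The theorem of [5] also asks for its solution, which the following standard calculation supplies.

**Lemma 1.** *If $(p,f)$ is an equilibrium, then $f$ is the unique optimal solution of* (1).

**Proof.** By C1 and C4, $f$ is feasible and positive. Let $f'\ne f$ be feasible. We may assume that $f'$ is positive, since otherwise its value is $-\infty$. As $\log x\le x-1$, with equality only at $x=1$,
$$\sum_i m_i\log\frac{f'_i}{f_i}<\sum_i\frac{m_i}{f_i}(f'_i-f_i)=\sum_e p_e(f'_e-f_e)=\sum_e p_e(f'_e-c_e)\le0 .$$
The last three steps use C4, C3 and C2, respectively. ∎

## 7. The algorithm

The algorithm keeps a time $\tau$, which never decreases. Each vertex $v$ is *open* or *closed* and carries a label $\pi_v$. An edge is *live* if some open sink is below it.

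> **Algorithm 1** (Fill and label)
>
> 1. Set $\tau$, all flows $f_i$ and all labels $\pi_v$ to $0$. Declare every vertex open.
> 2. While some sink is open, perform the following *round*.
>    - **Fill.** Increase $\tau$ until some live edge is saturated, keeping $f_i=m_i\tau$ at open sinks and $f_i$ fixed at closed sinks. Choose one saturated live edge $e$.
>    - **Label.** Close every open vertex $v$ below $e$, and set $\pi_v\leftarrow1/\tau$ for these vertices.
> 3. Return the flows $f_i$ and the prices $p_{(u,v)}=\pi_v-\pi_u$.

If a live edge is already saturated when a round begins, then $\tau$ does not move in that round. Each Fill step ends, because the flow on a live edge grows linearly with $\tau$. It ends with $\tau>0$, because capacities are positive. Each round closes at least one sink, so there are at most $k$ rounds.

### 7.1. Subroutine *fill*

To carry out the Fill step exactly, we store
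$$M_g=\text{total budget of the open sinks below } g$$
for every edge $g$, and
$$R_g=c_g-\text{total flow to the closed sinks below } g$$
for every live edge $g$. Thus $g$ is live exactly when $M_g>0$. Initially $R_g=c_g$, and one pass from the leaves to the root gives all the $M_g$.

> **Algorithm 2** (Subroutine *fill*)
>
> 1. Among the edges with $M_e>0$, choose $e$ to minimize $R_e/M_e$.
> 2. Set $\tau\leftarrow R_e/M_e$, and set $f_i\leftarrow m_i\tau$ for each open sink.
> 3. For each edge $g$ above $e$, subtract $(M_e,R_e)$ from $(M_g,R_g)$.
> 4. Set $M_g\leftarrow0$ for $g=e$ and for each edge $g$ below $e$.

With this subroutine we obtain Theorems 1 and 2 of [5], with $O(km)$ in place of $O(m^3)$.

**Theorem 1.** *Consider a single-source tree with $m$ edges, $k\le m$ sinks, and positive rational capacities and budgets. Algorithm 1 finds equilibrium prices and flows, and the optimal solution of* (1), *with $O(km)$ arithmetic operations and comparisons. The prices and flows it returns are rational.*

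**Theorem 2.** *On these instances, every number computed has length polynomial in the length of the input. Hence Algorithm 1 is strongly polynomial.*

## 8. Analysis

**Lemma 2.** *Algorithm 1 returns an equilibrium.*

**Proof.** *C1.* Only live edges gain flow, and a Fill step stops as soon as one of them is saturated. So C1 holds at all times. Since flows never decrease, a saturated edge stays saturated.

*C2.* Let $(u,v)$ be an edge. Whenever $u$ is below the chosen edge, so is $v$. Hence either $u$ is never closed and $\pi_u=0$, or $v$ is closed no later than $u$. In both cases $\pi_v\ge\pi_u$.

*C3.* If $\pi_v>\pi_u$, then some round closed $v$ and left $u$ open. The only edge with $v$ but not $u$ below it is $(u,v)$. So $(u,v)$ was chosen in that round, and it is saturated.

*C4.* Suppose $t_i$ is closed at time $\tau$, so that $f_i=m_i\tau$. The root is never closed, and the prices along $P_i$ telescope to $\pi_{t_i}-\pi_s=1/\tau$. ∎

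**Lemma 3.** *Algorithm 2 performs the Fill step, and updates the stored numbers for the next round, with $O(m)$ operations.*

**Proof.** Suppose the stored numbers are correct when a round begins. During the Fill step, a live edge $g$ carries flow $c_g-R_g+\tau M_g$, which reaches $c_g$ at time $R_g/M_g$. This justifies lines 1 and 2.

The sinks closed in this round have total budget $M_e$ and total flow $\tau M_e=R_e$. All of them are below each edge above $e$, which justifies line 3. No open sink remains below $e$, which justifies line 4. Every other edge has none of these sinks below it, so its numbers do not change. Each line takes $O(m)$ operations. ∎

### 8.1. Rational solution

**Proof of Theorems 1 and 2.** By Lemma 2 the output is an equilibrium, and by Lemma 1 its flow solves (1). There are at most $k$ rounds. Each Fill step takes $O(m)$ operations by Lemma 3, as do each Label step, the initialization and the computation of the prices. The total is $O(km)$.

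The stored numbers start as integers and change only by subtraction or by being set to zero, so they remain integers. By their definitions and C1,
$$0\le M_g\le\sum_i m_i,\qquad 0\le R_g\le c_g .$$
Every ratio compared, every positive time computed and every nonzero label is a quotient of two such integers. Every flow is a budget multiplied by a time, and every price is a difference of two labels. All these numbers are therefore rational and of polynomial length, even if fractions are never reduced. ∎

The uniqueness statement of [5] also follows.

**Corollary 1.** *All equilibria of a market as in Theorem 1 have the same flows and the same path prices, and these are rational.*

**Proof.** By Lemma 1, every equilibrium has the rational flow returned by Algorithm 1. By C4, $\mathrm{price}(t_i)=m_i/f_i$. ∎

### 8.2. Multiple sources and irrational solution

The proof of C4 uses the fact that every route starts at the root, whose label is $0$. The single-source assumption cannot be dropped. Garg et al. [5, Section 8.2] give a path with two edges, two sources and integer data whose equilibrium prices are irrational.

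## 9. Discussion

In progressive filling, the flow of a sink is set by a single bottleneck, the first edge of its path to be saturated. In a market, it is set by the sum of the prices along the path. On a rooted tree the two rules agree, because labels that never decrease away from the root are sums of nonnegative increments. This also explains rationality: each label comes from one linear equation, $\tau M_e=R_e$, and the logarithms in (1) never enter the computation.
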